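# Minimax Rates for Eigenpairs of Weighted Laplace–Beltrami Operators When the Density Is Not Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Trillos, Li and Venkatraman proved that the minimax rate for estimating an eigenpair of $\Delta_\rho=-\rho^{-1}\mathrm{div}(\rho^2\nabla\,\cdot)$ from $n$ samples of a $C^2$ density $\rho$ on a $d$-dimensional manifold is $n^{-2/(d+4)}$, and that graph Laplacians nearly attain it. Both conclusions assume a fixed positive lower bound on $\rho$. We determine how far this assumption can be relaxed. If $\rho\ge\delta$, the minimax $H^1$ risk has order $(n\delta^{d+3})^{-2/(d+4)}$ down to the threshold $\delta\asymp(\log n/n)^{2/(d+2)}$. Below the threshold, ignoring the data is optimal up to a constant factor. If $\rho$ has nondegenerate zeros, the *exponent* of the local minimax rate in the energy norm depends on the eigenvalue being estimated. We compute it when the zeros avoid the nodal set, and show that it takes every value in $(0,2/(d+4)]$. Graph Laplacians can then be polynomially suboptimal. For the density proportional to $1-x_4^2$ on $S^3$, one eigenpair has local minimax rate $n^{-2/7}$, while no graph bandwidth does better than $n^{-1/4}$.

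## 1. Introduction

Suppose that $\mathcal X_n=\{x_1,\dots,x_n\}$ is an i.i.d. sample from a density $\rho$ on a closed $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. Spectral methods in unsupervised learning use the low eigenpairs of the graph Laplacian
$$\mathcal L_{\varepsilon,n}u(x_i)=\frac{2}{\sigma_\eta n\varepsilon^{d+2}}\sum_{j}\eta\Big(\frac{|x_i-x_j|}{\varepsilon}\Big)\big(u(x_i)-u(x_j)\big).\tag{1.1}$$
Here $\eta$ is a non-increasing Lipschitz profile supported in $[0,1]$, with $\int_{\mathbb R^d}\eta(|y|)\,dy=1$ and $\sigma_\eta=\int_{\mathbb R^d}y_1^2\eta(|y|)\,dy$. These eigenpairs approximate those of
$$\Delta_\rho f=-\frac1\rho\,\mathrm{div}(\rho^2\nabla f).$$

García Trillos, Li and Venkatraman [9] identified the minimax rate for this problem. For densities with bounded second derivatives and the $H^1$ loss, it is $n^{-2/(d+4)}$. Under slightly more regularity, (1.1) attains it up to logarithms. Their model requires $\rho\ge\rho_{\min}>0$, and their constants depend on $\rho_{\min}$ in an unspecified way. Regions of low density are, however, what separates one cluster from another. This leads to the following question.

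> *How much of the theory survives when the density is allowed to be small, or to vanish?*

We answer it in three parts.

1. We find the sharp joint dependence of the minimax risk on $n$ and $\rho_{\min}$, and the level of $\rho_{\min}$ at which estimation becomes impossible.
2. We find the local minimax exponent at a density with nondegenerate zeros. It varies continuously with the eigenvalue.
3. We give examples where the rate $n^{-2/(d+4)}$ is still attainable, but not by (1.1).

### 1.1. Setup

Fix $d\ge2$, $D>d$, an index $l\ge2$, and $\tau>0$ small enough that the following class is nonempty.

**Definition 1.1 (Manifold class).** $\mathbf M$ is the family of smooth, closed, connected $d$-dimensional submanifolds of $\mathbb R^D$ with volume one and reach at least $\tau$.

For a nonnegative $\rho\in C^2(\mathcal M)$, let $(\cdot,\cdot)_\rho$ and $|\cdot|_\rho$ be the inner product and norm of $L^2(\rho)$. Put
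$$\mathcal D_\rho(u)=\int_{\mathcal M}\rho^2|\nabla u|^2\,dx,\qquad \|u\|_\rho^2=\mathcal D_\rho(u)+|u|_\rho^2 .$$
We call $\|\cdot\|_\rho$ the *energy norm*. Let $\mathcal H_\rho$ consist of the functions in $H^1_{\rm loc}(\{\rho>0\})$ with finite energy norm. Then $\Delta_\rho$ is the self-adjoint operator associated with $\mathcal D_\rho$ on $\mathcal H_\rho$. No choice of boundary condition is involved at the zeros of $\rho$ (see Section 2.1).

Let $0=\lambda_1(\rho)\le\lambda_2(\rho)\le\cdots$ be the min–max values, and let
$$\gamma_l(\rho)=\min\{\lambda_l-\lambda_{l-1},\ \lambda_{l+1}-\lambda_l\}.$$
If $\gamma_l(\rho)>0$, then $\lambda_l(\rho)$ is a simple isolated eigenvalue. We write $f_l(\rho)$ for its eigenfunction, normalized in $L^2(\rho)$.

An estimator returns a number $\hat\lambda$ and a function $\hat f$ on $\mathbb R^D$, which is then restricted to $\mathcal M$. For a family $\mathcal P$ of models, define
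$$\ell_\rho(\hat\lambda,\hat f)=|\hat\lambda-\lambda_l(\rho)|+\min_\pm\|\hat f\pm f_l(\rho)\|_\rho,\qquad \mathfrak M_n(\mathcal P)=\inf_{\hat\lambda,\hat f}\ \sup_{(\mathcal M,\rho)\in\mathcal P}\mathbb E\,\ell_\rho(\hat\lambda,\hat f).$$
Replacing the energy norm by the unweighted $H^1(\mathcal M)$ norm gives the risk studied in [9], which we denote by $\mathfrak M_n^{H^1}$. The energy norm is the continuum version of the graph norm in [9]. It remains meaningful when $\rho$ vanishes, whereas $f_l$ may then fail to lie in $H^1(\mathcal M)$.

**Definition 1.2 (Density class).** Given $L,\gamma,\delta>0$, the class $\mathcal P_\delta$ consists of the pairs $(\mathcal M,\rho)$ with $\mathcal M\in\mathbf M$ and $\rho$ a $C^2$ probability density satisfying
$$\rho\ge\delta,\qquad|\nabla^2\rho|\le L,\qquad\gamma_l(\rho)\ge\gamma.$$

**Definition 1.3 (Nondegenerate zeros).** Let $\mathcal M\in\mathbf M$, and let $\rho_0\in C^{2,\alpha}(\mathcal M)$, $0<\alpha\le1$, be a probability density with $\gamma_l(\rho_0)>0$. Suppose that $\rho_0$ has at least one zero, and that its Hessian is positive definite at every zero $z$. Put $\lambda=\lambda_l(\rho_0)$ and $q_z(y)=\frac12\nabla^2\rho_0(z)[y,y]$. Define
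$$\nu_z^2=\frac{(d-2)^2}{4}+\inf\operatorname{spec}\Big(-\Delta_{S^{d-1}}+\frac{\Delta\rho_0(z)-\lambda}{q_z}\Big),\qquad \nu=\min_z\nu_z.\tag{1.2}$$
Lemma 2.4 shows that $\nu_z^2>0$. We let $\mathcal B_\kappa(\rho_0)$ be the set of all probability densities $\rho$ on $\mathcal M$ with $\|\rho-\rho_0\|_{C^2}\le\kappa$.

For small $\kappa$, every member of $\mathcal B_\kappa(\rho_0)$ has a spectral gap (Lemma 3.1).

### 1.2. Main Results

The first theorem gives the price of a small lower bound on the density.

**Theorem 1.4.** *Let $L$ be large enough and $\gamma$ small enough. There are $c_0,C_0,\delta_0,n_0>0$ such that, for $n\ge n_0$, $0<\delta\le\delta_0$ and $N=n\delta^{1+d/2}$,*
$$\mathfrak M_n(\mathcal P_\delta)\ \asymp\ \delta\,\mathfrak M_n^{H^1}(\mathcal P_\delta)\ \asymp\ \begin{cases}N^{-2/(d+4)}&\text{if }N\ge C_0\log n,\\ 1&\text{if }N\le c_0\log n.\end{cases}$$
*The implied constants do not depend on $n$ or $\delta$. The lower bounds hold on every fixed, known $\mathcal M\in\mathbf M$, with the constants and the requirements on $L,\gamma$ depending on $\mathcal M$.*

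In the first regime, the risk of [9] is therefore of order $(n\delta^{d+3})^{-2/(d+4)}$. The second regime shows that a spectral gap and a Hessian bound alone do not permit uniformly consistent estimation. For densities that vanish, we therefore study the risk locally. Put
$$\nu_{\rm c}=\frac{2(d+2)}{d+4},\qquad\theta=\min\Big\{\frac2{d+4},\ \frac{\nu}{d+2}\Big\}.\tag{1.3}$$

**Theorem 1.5.** *Let $\rho_0$ be as in Definition 1.3.*

*(a) For every $\theta'<\theta$ and all sufficiently small $\kappa>0$,*
$$\mathfrak M_n(\mathcal B_\kappa(\rho_0))\le Cn^{-\theta'}.$$
*If $\nu>\nu_{\rm c}$, one may take $\theta'=\theta=2/(d+4)$. The estimator is not given $\mathcal M$, the zeros, or $\nu$.*

*(b) Suppose that $f_l(\rho_0)$ does not vanish in a punctured neighborhood of some zero $z$ with $\nu_z=\nu$. Then, for all sufficiently small $\kappa>0$ and all large $n$,*
$$\mathfrak M_n(\mathcal B_\kappa(\rho_0))\ge cn^{-\theta}.$$
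*The lower bound $cn^{-2/(d+4)}$ holds without this hypothesis.*

For example, if $q_z(y)=a|y|^2$ at every zero, then
$$\theta=\min\Big\{\frac{2}{d+4},\ \frac12\sqrt{1-\frac{4\lambda}{a(d+2)^2}}\Big\}.$$
For positive densities, the eigenvalue and the Hessian affect only the constant in front of the rate. Here they enter the exponent. The next result shows that all exponents occur.

**Proposition 1.6.** *After normalizing volume and mass, and for $\tau$ small enough, the following examples satisfy all hypotheses of Theorem 1.5.*

*(i) The round sphere $S^d$ with $\rho_0\propto1-x_{d+1}^2$ and $l=d+2$. Here $f_l\propto x_{d+1}(1-x_{d+1}^2)^{-1/2}$ and $\nu=d/2$.*

*(ii) For each prescribed $\nu\in(0,\frac{d+2}2)$, a rotationally symmetric density on a hypersurface of revolution, with $l=2$.*

On $S^2$, example (i) has exponent $1/4$ instead of $1/3$.

We now turn to graph Laplacians. As in [9], set
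$$\|u\|_{\underline L^2}^2=\frac1n\sum_iu(x_i)^2,\qquad \|u\|_{\underline H^1}^2=\frac1{n^2\varepsilon^{d+2}}\sum_{i,j}\eta\Big(\frac{|x_i-x_j|}\varepsilon\Big)(u(x_i)-u(x_j))^2.$$
Let $\mathcal E_{\varepsilon,n}$ be the minimum of
$$|\lambda'-\lambda_l|+\|\phi-f_l\|_{\underline L^2}+\|\phi-f_l\|_{\underline H^1}$$
over all eigenpairs $(\lambda',\phi)$ of (1.1) with $\|\phi\|_{\underline L^2}=1$.

**Theorem 1.7.** *Take any example in Proposition 1.6 with $1<\nu<2$ and $\nu\ne(d-2)/2$, and any profile $\eta$. There are $c,\varepsilon_0>0$ such that, for all large $n$,*
$$\inf_{0<\varepsilon\le\varepsilon_0}\mathbb E\,\mathcal E_{\varepsilon,n}\ \ge\ c\,n^{-\nu/(2\nu+d)}.$$

In this range $\nu/(2\nu+d)<\theta$. On $S^3$, example (i) has $\nu=3/2>\nu_{\rm c}=10/7$. Its local minimax rate is thus exactly $n^{-2/7}$, while the graph error is at least $cn^{-1/4}$.

**Remark 1.8.** The discrete norm does not cause this gap. For fixed $u\in\mathcal H_\rho$,
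$$\mathbb E\big(\|u\|^2_{\underline L^2}+\|u\|^2_{\underline H^1}\big)\le C\|u\|_\rho^2$$
uniformly in small $\varepsilon$. Indeed, if $\rho\ge C\varepsilon^2$ at one endpoint of an edge, then $\rho$ is comparable along the connecting geodesic by (2.1), and the usual comparison of difference quotients with gradients applies. On the other edges, use $(u(x)-u(y))^2\le2u(x)^2+2u(y)^2$. Hence the estimator of Theorem 1.5, computed from an independent sample, also achieves its rate in the discrete norm.

**Remark 1.9.** The threshold in Theorem 1.4 is located only up to a constant factor. For $\nu\le\nu_{\rm c}$, Theorem 1.5 determines the exponent as $\kappa\to0$, but not possible logarithmic factors. We do not determine the exponent when $\nu<\nu_{\rm c}$ and the hypothesis in (b) fails. Our estimator serves to prove sharpness and is not meant to be practical.

### 1.3. Key Ideas in the Proofs

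Multiplying lengths by $t$ and the density by $t^2$ preserves both the operator $\Delta_\rho$ and the constraint $|\nabla^2\rho|\le L$. This symmetry is particular to the operator and the smoothness class of [9]. A ball of radius $t$ on which $\rho\asymp t^2$, which we call a *cell*, is thus a copy of the original problem with $nt^{d+2}$ observations. If the eigenfunction has norm $m$ on the cell, the cell forces an error
$$m\,\min\{1,(nt^{d+2})^{-2/(d+4)}\}.$$

For Theorem 1.4 we place a small cluster in a valley of the density, so that $m\asymp1$ at $t\asymp\sqrt\delta$. The logarithm is the cost of locating this cluster.

For Theorem 1.5, the substitution $v=\rho f$ gives a Schrödinger equation with an inverse-square potential at each zero. Its strength depends on $\lambda$, and it leads to $m\approx t^\nu$. The worst cell is then either macroscopic or contains about one observation. These cases give the two terms in (1.3).

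### 1.4. Literature Review

**Minimax spectral estimation.** Chaubet and Divol [3] found the minimax rates for eigenvalues, and for eigenfunctions in $L^q$, for a related family of weighted Laplacians on a known manifold. As in [9], their densities have a fixed positive lower bound. Chen and Li [4] treat unions of manifolds. Divol [6] bounds the variance of graph Laplacian eigenpairs for very general measures, in terms of the smallest mass of a ball. His bound compares the graph with a population operator at the same bandwidth. We know of no earlier minimax result for eigenpairs that tracks $\rho_{\min}$ or allows zeros.

**Small densities.** Patschkowski and Rohde [14] showed that pointwise density estimation improves where the density is small. For $C^2$ densities, the error has order $(\rho(x)/n)^{2/(d+4)}$ above the level $n^{-2/(d+2)}$. Our variable bandwidth follows this principle. Hoffmann, Hosseini, Oberai and Stuart [12] study continuum weighted Laplacians for nearly separated clusters. Von Luxburg, Belkin and Bousquet [16] identified essential spectrum as an obstruction to consistency for unnormalized graph Laplacians at fixed bandwidth.

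**Analytic tools.** Proposition 2.3 is a scale-invariant version of the argument in [9], which combines bump perturbations with the subtraction of two eigenvalue equations. Exponents such as (1.2) are familiar for anisotropic inverse-square potentials [8]. We also use Glaeser's inequality [11], Agmon's weighted estimates [2], and IMS localization [5]. The examples reduce to the Pöschl–Teller potential.

### 1.5. Outline

Section 2 proves the minimax lower bounds and constructs the examples. Section 3 proves the upper bounds. Section 4 treats graph Laplacians. Appendix A contains a geometric lemma.

**Additional notation.** $B(x,t)$ is a geodesic ball, and $2B$ is the concentric ball of twice the radius. We write $e_\rho=\rho^2|\nabla f_l(\rho)|^2+\rho f_l(\rho)^2$. Constants $c,C$ may depend on the fixed parameters of a statement, but never on $n,\delta,t$ or $\varepsilon$.

## 2. Lower Bounds

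### 2.1. Preliminaries

Let $\rho\ge0$ satisfy $|\nabla^2\rho|\le L$ and $\frac12\le\int\rho\le2$. Taylor's formula along a geodesic gives $0\le\rho(x)-s|\nabla\rho(x)|+Ls^2/2$ for all $s>0$. Hence
$$|\nabla\rho|^2\le2L\rho,\tag{2.1}$$
so $\sqrt\rho$ is Lipschitz. Consequently $\rho\le C$, and $\rho\asymp1$ on some ball of radius $c$. Test functions in that ball give $\lambda_l(\rho)\le C$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. By (2.1), the cutoff $\chi_s=\chi(\rho/s)$ satisfies
$$\rho|\nabla\chi_s|^2\le C\,\mathbf 1_{\{s\le\rho\le2s\}}.\tag{2.2}$$
Thus $\chi_su\to u$ in $\mathcal H_\rho$ as $s\to0$, and $C_c^\infty(\{\rho>0\})$ is dense in $\mathcal H_\rho$. For $u$ in this dense set and $v=\rho u$, a direct computation gives
$$\Delta_\rho u=-\Delta v+\frac{\Delta\rho}{\rho}v,\qquad\mathcal D_\rho(u)=\int|\nabla v|^2+\frac{\Delta\rho}{\rho}v^2.\tag{2.3}$$

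We need two standard perturbation estimates. The first holds, with the same proof, for any closed nonnegative form with $\lambda_l\le C$.

**Lemma 2.1.** *Suppose that $\gamma_l(\rho)\ge\gamma$ and $|\lambda'-\lambda_l(\rho)|\le\gamma/2$. Let $u\in\mathcal H_\rho$ satisfy $\big||u|_\rho^2-1\big|\le E$ and*
$$|\mathcal D_\rho(u,\varphi)-\lambda'(u,\varphi)_\rho|\le E\|\varphi\|_\rho\quad\text{for all }\varphi\in\mathcal H_\rho.$$
*Then $\ell_\rho(\lambda',u)\le CE$.*

*Proof.* Write $u=af_l+w$ with $w\perp f_l$. Every point $s$ in the spectrum of $\Delta_\rho$ on $f_l^\perp$ satisfies $|s-\lambda'|\ge c(1+s)$. Testing with $\varphi=\operatorname{sgn}(\Delta_\rho-\lambda')w$ gives $\|w\|_\rho\le CE$. If $E$ is small, the normalization gives $\big||a|-1\big|\le CE$, and testing with $f_l$ gives $|\lambda'-\lambda_l|\le CE$. If $E$ is bounded below, both bounds are immediate. ∎

**Lemma 2.2.** *Suppose that $\gamma_l(\rho)\ge\gamma$. Consider the form $\int\rho^2\langle(I+A)\nabla u,\nabla u\rangle$ on $L^2((1+b)\rho)$, where $A$ is symmetric, $A$ and $b$ are measurable, and $|A|+|b|\le\beta(x)$. If $\sup\beta$ is smaller than a constant, its $l$-th eigenpair $(\lambda',f')$ has gap at least $\gamma/2$, and*
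$$\ell_\rho(\lambda',f')^2\le C\int\beta^2e_\rho.$$

*Proof.* Each min–max value changes by a factor $1+O(\sup\beta)$. This gives the gap and $|\lambda'-\lambda_l(\rho)|\le\gamma/4$. Apply Lemma 2.1 to the perturbed form, with $(\lambda_l(\rho),f_l(\rho))$ as the approximate eigenpair. By Cauchy–Schwarz, its hypotheses hold with $E^2=C\int\beta^2e_\rho$. ∎

We use Fano's inequality in its list form. Suppose that $\sigma$ is uniform on $K$ indices, that the data have law $P_\sigma$, and that $\mathrm{KL}(P_\sigma\|Q)\le I$ for some $Q$ and all $\sigma$. Then any data-dependent set $S$ of at most $k<K$ indices satisfies
$$\mathbb P(\sigma\in S)\le\frac{I+\log2}{\log(K/k)}.\tag{2.4}$$
This is the data processing inequality applied to the event $\{\sigma\in S\}$.

### 2.2. A Lower Bound From a Single Cell

In the rest of Section 2, the manifold is fixed.

**Proposition 2.3.** *Let $\rho$ be a density with $|\nabla^2\rho|\le L$ and $\gamma_l(\rho)\ge\gamma$, and put $f=f_l(\rho)$. Let $B=B(x_0,t)$, where $4t$ is less than the injectivity radius. Suppose that*
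$$K^{-1}t^2\le\rho\le Kt^2\ \text{ on }2B,\qquad m^2:=\int_B\rho f^2\ge K^{-1}\int_{2B}\rho f^2>0.$$
*Then, for every $\kappa>0$,*
$$\inf_{\hat f}\sup_{\rho'}\ \mathbb E\min_\pm t^2\|\nabla(\hat f\pm f_l(\rho'))\|_{L^2(2B)}\ge c\,m\min\{1,(nt^{d+2})^{-2/(d+4)}\}.$$
*The supremum is over densities with $\|\rho'-\rho\|_{C^2}\le\kappa$, $\rho/2\le\rho'\le2\rho$ and $\gamma_l(\rho')\ge\gamma/2$. The constant $c$ depends only on $\mathcal M,l,L,\gamma,K,\kappa$.*

*Proof.* **Step 1: Rescaling.** Use the coordinates $x=\exp_{x_0}(ty)$ for $|y|<2$, in which $dx=t^dJ(y)\,dy$. Put $F=m^{-1}t^{(d+2)/2}f$. This function has bounded $L^2$ norm. It solves the eigenvalue equation for the rescaled metric and the weight $\rho/t^2$, with the same eigenvalue $\lambda_l\in[\gamma,C]$.

By (2.1), this equation is uniformly elliptic with uniformly Lipschitz coefficients. Interior estimates [10, Chapter 8] bound $F$ in $C^{1,1/2}(\{|y|\le7/4\})$. Test the equation with $\phi^2F$, where $\phi$ equals one on $\{|y|\le1\}$ and is supported in $\{|y|\le3/2\}$. This gives $c\gamma\le C\sup_{|y|\le3/2}|\nabla F|$.

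Let $V$ be the gradient of $F$ in the rescaled metric. Given a small constant $\zeta$, we can therefore rotate the coordinates and find a ball $B'\subset\{|y|\le7/4\}$ of constant radius on which
$$|V-ve_1|\le\zeta v,\qquad\text{for some number }v\ge c.$$
In particular,
$$t^2\|\nabla f\|_{L^2(2B)}\ge cm,\qquad\int_{B'}e_\rho\,dx\le Cm^2.\tag{2.5}$$

**Step 2: The alternatives.** Fix a nonzero $\Phi\in C_c^\infty(\{|y|<1\})$. For small constants $\omega_0$ and $\kappa'$, put
$$\omega=\min\{\omega_0,(nt^{d+2})^{-1/(d+4)}\},\qquad\beta=\kappa'\omega^2.$$
Choose $N_\omega\asymp\omega^{-d}$ disjoint balls of radius $\omega$ in $B'$, with centers $y_i$. For $\sigma\in\{\pm1\}^{N_\omega}$, set
$$\rho_\sigma=\rho+h_\sigma,\qquad h_\sigma=\frac{\beta t^2}{J(y)}\sum_i\sigma_i(\partial_1\Phi)\Big(\frac{y-y_i}\omega\Big).$$
Then $\int h_\sigma\,dx=0$, $\|h_\sigma\|_{C^2}\le C\kappa'$ and $|h_\sigma|\le C\beta\rho$. By Lemma 2.2 and (2.5), each $\rho_\sigma$ is admissible. For a suitable sign, its eigenpair satisfies
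$$|\lambda_\sigma-\lambda_l|+\|f_\sigma-f\|_\rho\le C\beta m.$$

**Step 3: Separation.** Subtract the weak equations for $f_\sigma$ and $f$. For $\varphi$ supported in $B'$, the preceding bounds give
$$\Big|\mathcal D_\rho(f_\sigma-f,\varphi)+2\int\rho h_\sigma\nabla f\cdot\nabla\varphi\Big|\le C\beta m\big(\beta\,\mathcal D_\rho(\varphi)^{1/2}+|\varphi|_\rho\big).\tag{2.6}$$
Suppose that $\sigma$ and $\sigma'$ differ in at least $N_\omega/8$ places. Take
$$\varphi=\omega t^{-(d+2)/2}\sum_i(\sigma_i-\sigma_i')\Phi\Big(\frac{y-y_i}\omega\Big).$$
Then $\mathcal D_\rho(\varphi)\le C$ and $|\varphi|_\rho\le C\omega$. If $\zeta$ is small in terms of $K$ and $\Phi$, then
$$\int\rho(h_\sigma-h_{\sigma'})\nabla f\cdot\nabla\varphi\ge\beta mv\,\omega^d\sum_i(\sigma_i-\sigma_i')^2\big(K^{-1}\|\partial_1\Phi\|_2^2-K\zeta\|\nabla\Phi\|_2^2\big)\ge c\beta m.$$
Apply (2.6) to both $\sigma$ and $\sigma'$. For small $\omega_0$, we obtain
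$$t^2\|\nabla(f_\sigma-f_{\sigma'})\|_{L^2(2B)}\ge c\beta m.$$
The same bound holds for $f_\sigma+f_{\sigma'}$, by (2.5).

**Step 4: Conclusion.** By the Varshamov–Gilbert bound [15, Lemma 2.9], there are at least $2^{N_\omega/8}$ sign vectors that differ pairwise in at least $N_\omega/8$ places. Moreover,
$$n\,\mathrm{KL}(\rho_\sigma\|\rho)\le n\int\frac{h_\sigma^2}\rho\le C\kappa'^2\,nt^{d+2}\omega^4\le C\kappa'^2N_\omega.$$
For small $\kappa'$ and $\omega_0$, (2.4) with $k=1$ shows that the hypothesis nearest to $\hat f$ is wrong with probability at least $1/2$. On that event, the error is at least $c\beta m$. ∎

### 2.3. Proof of the Lower Bounds in Theorem 1.4

If $\rho\ge\delta$, then $\delta\|u\|_{H^1}\le C\|u\|_\rho$. Hence $\delta\,\mathfrak M_n^{H^1}\le C\,\mathfrak M_n$, and it suffices to bound $\delta\,\mathfrak M_n^{H^1}$ from below.

**Step 1: A density with a valley.** Choose $l-2$ small disjoint closed geodesic balls and, away from them, a short coordinate segment $\Gamma$. Let $Z$ be the union of $\Gamma$ and the boundaries of the balls. Since $d\ge2$, the set $\mathcal M\setminus Z$ has exactly $l-1$ components $U_1,\dots,U_{l-1}$.

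There is a smooth density $p_0$ with zero set $Z$ and $\Delta p_0>0$ on $Z$. Near a sphere, use a multiple of the squared distance to it. Near $\Gamma=\{|y_1|\le a,\ y'=0\}$, use a multiple of $|y'|^2+\phi(y_1)$, where $\phi\ge0$ is smooth and vanishes exactly on $[-a,a]$.

Choose $k_0>0$ and connected smooth domains $\Omega_i\Subset U_i$ such that $\Delta p_0\ge k_0$ outside their union. Put $t=2\sqrt\delta$ and $\psi(s)=(1-s^2)_+^3$. For $z\in\Gamma$ and a large constant $H$, define
$$\bar p=p_0+t^2,\qquad p_z=\bar p+Ht^2\psi\big(\operatorname{dist}(\cdot,z)/t\big).$$
As $s\uparrow1$, we have $\psi''\asymp1-s$ and $|\psi'|\asymp(1-s)^2$. The added bump is therefore subharmonic outside $\Omega_z=B(z,s_0t)$, for a fixed $s_0<1$. On $\Omega_z$ we have $p_z\asymp Ht^2$.

**Step 2: The spectral gap.** In this step, constants do not depend on $H$, and $t$ is small in terms of $H$. By (2.3),
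$$\mathcal D_{p_z}(u)\ge k_0|u|_{p_z}^2-C\sum_i\int_{\Omega_i}p_zu^2-CH\int_{\Omega_z}p_zu^2.$$
Suppose that $u$ has mean zero on each of these $l$ domains. Poincaré's inequality then bounds both subtracted terms by $C\mathcal D_{p_z}(u)$. For the last one, this uses
$$\int_{\Omega_z}p_zu^2\le CHt^4\int_{\Omega_z}|\nabla u|^2\le CH^{-1}\mathcal D_{p_z}(u).$$
Hence $\lambda_{l+1}(p_z)\ge c$. The same argument without the bump gives $\lambda_l(\bar p)\ge c$. Since $\bar p\le p_z\le(1+H)\bar p$, it follows that $\lambda_l(p_z)\ge c/H$.

For upper bounds, let $u_i=\mathbf 1_{U_i}\chi(p_0/t)$. Let $u_z$ be a standard cutoff that equals one on $B(z,t)$ and is supported in $B(z,2t)$. These $l$ functions have disjoint supports. By (2.2), each $u_i$ has Rayleigh quotient at most $Ct$. Also,
$$\mathcal D_{p_z}(u_z)\le Ct^{d+2},\qquad|u_z|_{p_z}^2\ge cHt^{d+2}.$$
We conclude that
$$\lambda_{l-1}(p_z)\le Ct,\qquad c/H\le\lambda_l(p_z)\le C/H,\qquad\lambda_{l+1}(p_z)\ge c.$$

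These bounds also locate $f_l(p_z)$. The span of the $u_i$ is within angle $C\sqrt{Ht}$ of the span of the first $l-1$ eigenfunctions, and $u_z$ is orthogonal to every $u_i$. The component of $u_z/|u_z|_{p_z}$ along eigenfunctions of index greater than $l$ has norm at most $CH^{-1/2}$. Fix $H$ large. For all small $t$, the function $u_z/|u_z|_{p_z}$ is then within $1/4$ of $\pm f_l(p_z)$ in $L^2(p_z)$. Thus
$$\int_{B(z,2t)}p_zf_l(p_z)^2\ge\tfrac12.$$

**Step 3: The first regime.** Constants may now depend on $H$. Let $\rho_z=p_z/\int p_z$. The normalizing factor is $1+O(t^2)$, so
$$\rho_z\ge2\delta,\qquad|\nabla^2\rho_z|\le C,\qquad\gamma_l(\rho_z)\ge c.$$
Proposition 2.3 applies to $B(z,2t)$ with $m\asymp1$ and $\kappa=1$. Its alternatives belong to $\mathcal P_\delta$ when $L$ is large and $\gamma$ is small. Therefore
$$\delta\,\mathfrak M_n^{H^1}(\mathcal P_\delta)\ge c\min\{1,N^{-2/(d+4)}\}.$$

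**Step 4: The second regime.** Choose $K\ge c/t$ points $z\in\Gamma$ whose balls $B(z,4t)$ are disjoint. With $\bar\rho=\bar p/\int\bar p$, we have $\rho_z/\bar\rho\le1+H\mathbf 1_{B(z,t)}$. Hence
$$n\,\mathrm{KL}(\rho_z\|\bar\rho)\le Cnt^{d+2}\le CN.$$
By (2.5) and the energy bound, $f_z=f_l(\rho_z)$ satisfies
$$t^2\|\nabla f_z\|_{L^2(B(z,4t))}\ge c_1,\qquad t^2\|\nabla f_z\|_{L^2(\mathcal M)}\le C_1.$$

Given $\hat f$, let $S$ be empty unless $t^2\|\nabla\hat f\|_{L^2(\mathcal M)}\le C_1+c_1$. In that case, let $S$ consist of the points $z$ with $t^2\|\nabla\hat f\|_{L^2(B(z,4t))}\ge c_1/2$. The size of $S$ is bounded by a constant. Moreover, $z\in S$ whenever $\min_\pm t^2\|\nabla(\hat f\pm f_z)\|_{L^2(\mathcal M)}\le c_1/2$.

If $N\le c_0\log n$ with $c_0\le1$, then $\log K\ge c\log n$. For small $c_0$ and large $n$, (2.4) gives $\mathbb P(z\in S)\le1/2$. Hence $\delta\,\mathfrak M_n^{H^1}(\mathcal P_\delta)\ge c$. ∎

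### 2.4. Proof of Theorem 1.5(b)

We first prove a Hardy inequality that remains valid when a zero is moved or filled in.

**Lemma 2.4.** *Let $\rho_0$ be as in Definition 1.3. Then $\nu_z^2>0$ at every zero. For each $\nu'\in(0,\nu)$, there are $r_0,\kappa,R,c_*>0$ with the following property.*

*Let $\rho\ge0$ satisfy $\|\rho-\rho_0\|_{C^2}\le\kappa$, and let $z$ be a zero of $\rho_0$. Let $m_0$ be the minimum of $\rho$ on $B(z,r_0)$, and let $|y|$ denote the distance to the minimizer. Then $\rho\asymp m_0+|y|^2$ on this ball, and every $u\in\mathcal H_\rho$ supported in it satisfies*
$$\mathcal D_\rho(u)\ge(\lambda+c_*)|u|_\rho^2+\nu'^2\int_{|y|\ge R\sqrt{m_0}}\frac{\rho^2u^2}{|y|^2}.\tag{2.7}$$

*Proof.* Write $q=q_z$ and $b=\Delta\rho_0(z)-\lambda$. Let $Y>0$ be the normalized ground state of the spherical operator in (1.2).

**Step 1: Positivity.** For $v=|y|^{1-d/2}\psi(\log|y|)Y(y/|y|)$ with $\psi\in C_c^\infty(\mathbb R)$,
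$$\int_{\mathbb R^d}|\nabla v|^2+\frac bqv^2=\int_{\mathbb R}\psi'^2+\nu_z^2\psi^2.$$
Suppose that $\nu_z^2\le0$. Replacing $\lambda$ by any $\lambda'>\lambda$ makes this number strictly negative. The corresponding integral is then negative for a slowly varying $\psi$. Translate $\psi$ toward $-\infty$ and use (2.3). This produces infinitely many disjointly supported functions with Rayleigh quotient below $\lambda'$. Thus $\lambda_{l+1}(\rho_0)\le\lambda$, contradicting the gap.

**Step 2: The Euclidean inequality.** Let $r\ge0$, and let $v$ be compactly supported and $C^1$. The radial Hardy inequality
$$\int_r^\infty|\partial_sv|^2s^{d-1}ds\ge\frac{(d-2)^2}4\int_r^\infty v^2s^{d-3}ds$$
requires no boundary condition at $r$. It is trivial for $d=2$. For $d\ge3$, it follows from Cauchy–Schwarz and
$$(d-2)\int_r^\infty v^2s^{d-3}ds=-v(r)^2r^{d-2}-2\int_r^\infty v\,\partial_sv\,s^{d-2}ds.$$
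Adding the angular part gives, whenever the integrals are finite,
$$\int_{|y|>r}|\nabla v|^2+\frac bqv^2\ge\nu_z^2\int_{|y|>r}\frac{v^2}{|y|^2}.\tag{2.8}$$

Fix $\nu_1\in(\nu',\nu)$. We claim that there are $R,c>0$ such that, for all $m_0\ge0$ and $v\in C_c^1(\{m_0+q>0\})$,
$$\int|\nabla v|^2+\frac{b\,v^2}{m_0+q}\ge\nu_1^2\int_{|y|\ge R\sqrt{m_0}}\frac{v^2}{|y|^2}+c\int\frac{v^2}{m_0+q}.\tag{2.9}$$

If $b\le0$, then $\nu_z^2>0$ forces $d\ge3$. Use $b/(m_0+q)\ge b/q$ and (2.8) with $r=0$. The surplus $(\nu_z^2-\nu_1^2)|y|^{-2}$ dominates $c/(m_0+q)$.

If $b>0$, use (2.8) with $r=R\sqrt{m_0}$. Outside this radius, $b/(m_0+q)\ge b/q-CR^{-2}|y|^{-2}$, and half of the surplus absorbs the error when $R$ is large. Inside it, the positive potential supplies the last term of (2.9).

**Step 3: Transfer to the manifold.** Let $\zeta>0$. For small $r_0$ and then small $\kappa$, the function $\rho$ is strictly convex on $B(z,r_0)$ and has its minimizer in $B(z,r_0/4)$. In normal coordinates at the minimizer, the metric is Euclidean up to a factor $1+O(\zeta)$, and
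$$\rho=(1+O(\zeta))(m_0+q),\qquad\Delta\rho-\lambda=b+O(\zeta).$$
For $u\in C_c^\infty(\{\rho>0\})$ supported in the ball and $v=\rho u$, identity (2.3) gives
$$\mathcal D_\rho(u)-\lambda|u|_\rho^2\ge(1-C\zeta)\int_{\mathbb R^d}|\nabla v|^2+\frac{b-C'\zeta}{m_0+q}v^2.$$
For small $\zeta$, (2.9) implies (2.7). The general case follows by density. ∎

*Proof of Theorem 1.5(b).* Apply Proposition 2.3 to a fixed ball $B$ such that $\rho_0$ and $f=f_l(\rho_0)$ do not vanish on the closure of $2B$. This gives the lower bound $cn^{-2/(d+4)}$.

Now suppose that $f>0$ in a punctured neighborhood of $z$, with $\nu_z=\nu$. In normal coordinates at $z$, put $v_s=|y|^{s+1-d/2}Y(y/|y|)$. Since $\rho_0\in C^{2,\alpha}$,
$$\Big(-\Delta+\frac{\Delta\rho_0-\lambda}{\rho_0}\Big)v_s=\big(\nu^2-s^2+O(|y|^\alpha)\big)\frac{v_s}{|y|^2}.$$
By (2.3), the function $g=(v_\nu+v_{\nu+\alpha/2})/\rho_0$ therefore satisfies $\Delta_{\rho_0}g\le\lambda g$ in a small punctured ball. It has finite energy there because $\nu>0$.

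Choose $c>0$ so that $cg<f$ on the boundary of this ball. Extend $u=(cg-f)_+$ by zero. Testing the differential inequality for $cg-f$ with $\chi_su$ and letting $s\to0$ gives $\mathcal D_{\rho_0}(u)\le\lambda|u|^2_{\rho_0}$. By (2.7), $u=0$. Hence
$$f\ge c|y|^{\nu-(d+2)/2}\quad\text{near }z.$$

Let $t=n^{-1/(d+2)}$, and let $B$ be a ball of radius $t$ centered at distance $4t$ from $z$. Then $\rho_0\asymp t^2$ on $3B$, and $\int_B\rho_0f^2\ge ct^{2\nu}$. Harnack's inequality for the rescaled equation gives $\sup_{2B}f\le C\inf_{2B}f$. Proposition 2.3 now yields
$$\mathfrak M_n(\mathcal B_\kappa(\rho_0))\ge ct^\nu=cn^{-\nu/(d+2)}.\qquad∎$$

### 2.5. Proof of Proposition 1.6

Dilating the manifold or multiplying the density by a constant scales the eigenvalues and the Hessian by the same factor. This leaves $\nu$ unchanged, so we ignore normalizations.

Consider a metric $d\vartheta^2+w(\vartheta)^2g_{S^{d-1}}$ with $0\le\vartheta\le T$. For $0<k<\frac{d+2}2$, put $W(s)=\cosh(ks)^{-(d+2)/k}$. Define an increasing bijection $\vartheta:\mathbb R\to(0,T)$ by
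$$\vartheta'(s)^3\,w(\vartheta(s))^{d-1}=c_T^3W(s),\qquad c_T=\frac{\int_0^Tw^{(d-1)/3}}{\int_{\mathbb R}W^{1/3}},$$
and set $\rho_0=\vartheta'(s)^2$. In the variable $s$,
$$\Delta_{\rho_0}=-\partial_s^2+(d+2)\tanh(ks)\,\partial_s-\frac{\rho_0}{w^2}\Delta_{S^{d-1}}.$$

The function $f=\sinh(ks)$ has finite energy and eigenvalue $\lambda=k(d+2-k)$. The radial operator is unitarily equivalent to $-\partial_s^2+U$, where $U=(\sqrt W)''/\sqrt W$ is bounded and tends to $(d+2)^2/4>\lambda$ at both ends. Since $f$ has one zero, Sturm's theorem shows that $\lambda$ is the second radial eigenvalue. It is simple and isolated in the radial spectrum.

(i) Take $w=\sin$ and $k=1$. Then $\vartheta'=\sin\vartheta=1/\cosh s$, so $\rho_0=\sin^2\vartheta$ and $f=-\cot\vartheta$. Since $\rho_0/w^2=1$, the spectrum is the sum of the radial spectrum and the spectrum of $S^{d-1}$. It begins with $0$, then $d-1$ with multiplicity $d$, and then the simple isolated eigenvalue $d+1$.

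(ii) Take a long unit cylinder closed by two fixed smooth caps that are flat near the poles, with $w\le1$. Then $c_T\to\infty$ as $T\to\infty$. On nonradial modes, the potential is at least $U+c_T^2W^{2/3}$, whose infimum exceeds $\lambda$ for large $T$. Thus $\lambda=\lambda_2$ is simple and isolated.

Near a pole we have $w=\vartheta$. Integrating the defining equation gives $\vartheta=e^sG(e^{2ks})$, with $G$ analytic and $G(0)>0$. Hence $\rho_0=\vartheta^2G_1(\vartheta^{2k})$, with $G_1$ analytic and $G_1(0)=1$. In particular, $\rho_0\in C^{2,\alpha}$ for some $\alpha>0$.

In both cases, near each pole,
$$\rho_0\sim|y|^2,\qquad|f|\sim c|y|^{-k},\qquad\nu=\frac{d+2}2-k.\tag{2.10}$$
This proves the proposition. ∎

## 3. An Upper Bound Through a Variable Bandwidth

### 3.1. A Priori Bounds

**Lemma 3.1.** *Let $\rho_0$ be as in Definition 1.3. Uniformly over nonnegative $\rho$ with $\|\rho-\rho_0\|_{C^2}\le\kappa$, not necessarily of mass one, the following hold.*

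*(a) As $\kappa\to0$, we have $\lambda_l(\rho)\to\lambda$, and $\gamma_l(\rho)$ stays bounded below.*

*(b) If $0<\nu'<\nu$, $\kappa$ is small enough and $\rho>0$, then $\int\rho^{-\nu'}e_\rho\le C$.*

*Proof.* (a) Let $\zeta>0$. Using slowly varying functions of the logarithm of the distance to the zeros, choose $\phi_1^2+\phi_2^2=1$ such that

- $\phi_1$ vanishes near the zeros;
- $\phi_2$ is supported in the balls of Lemma 2.4;
- $\rho_0(|\nabla\phi_1|^2+|\nabla\phi_2|^2)\le\zeta$.

For small $\kappa$, we have $|\rho/\rho_0-1|\le\zeta$ on the support of $\phi_1$. Expanding the gradients and using (2.7) gives
$$\mathcal D_\rho(u)\ge\mathcal D_\rho(\phi_1u)+(\lambda+c_*)|\phi_2u|_\rho^2-2\zeta|u|_\rho^2.$$
For $u$ in a subspace of codimension at most $j-1$, we have $\mathcal D_{\rho_0}(\phi_1u)\ge\lambda_j(\rho_0)|\phi_1u|_{\rho_0}^2$. Therefore
$$\lambda_j(\rho)\ge\min\{\lambda_j(\rho_0),\lambda+c_*\}-C\zeta.$$
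The same argument applies with $\rho$ and $\rho_0$ exchanged. Taking $j=l-1,l,l+1$ proves (a).

(b) By (a), we may assume that $\lambda_l(\rho)\le\lambda+c_*/2$. Near a zero $z$ of $\rho_0$, put $w=\max\{|y|,R\sqrt{m_0}\}^{-\nu'}$. This function is Lipschitz because $m_0>0$, and $w^2\asymp\rho^{-\nu'}$. Let $\phi$ be a cutoff supported in $B(z,r_0)$ and equal to one on $B(z,r_0/2)$.

Write $f=f_l(\rho)$ and $u=\phi wf$. Testing the eigenvalue equation with $\phi^2w^2f$ gives
$$\mathcal D_\rho(u)-\lambda_l(\rho)|u|_\rho^2=\int\rho^2|\nabla(\phi w)|^2f^2\le\nu'^2\int_{|y|\ge R\sqrt{m_0}}\frac{\rho^2u^2}{|y|^2}+C.$$
Comparison with (2.7) yields $|u|_\rho\le C$. Since $\rho\le C|y|^2$ in the last integral, both $\mathcal D_\rho(u)$ and $\int\rho^2|\nabla(\phi w)|^2f^2$ are bounded. Hence $\int\phi^2w^2e_\rho\le C$. Away from the zeros of $\rho_0$, we have $\rho\ge c$. ∎

### 3.2. The Estimator

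For a large constant $C_0$, put
$$\delta_n=(C_0\log n/n)^{2/(d+2)},\qquad t=\sqrt{\delta_n}.$$

**Proposition 3.2.** *Fix $L,\gamma,c_2>0$, and let $C_0$ be large enough. For each $\varsigma\in\{0,\delta_n\}$ and all large $n$, there is an estimator with the following property. Let $\mathcal M\in\mathbf M$ and $|\nabla^2\rho|\le L$, and put $p=\rho+\varsigma$. Suppose that $p\ge\delta_n$, that $\gamma_l(p)\ge\gamma$, and that every ball of radius $t$ has $\rho$-mass at least $c_2t^{d+2}$. Then, for samples from $\rho$,*
$$\mathbb E\,\ell_p(\hat\lambda,\hat f)^2\le Cn^{-4/(d+4)}\int p^{-\nu_{\rm c}}e_p.\tag{3.1}$$

*Proof.* Split the sample into three parts of comparable size. Below, "with high probability" means outside an event of probability at most $n^{-A'}$. The exponent $A'$ can be made arbitrarily large by increasing $C_0$.

**Step 1: The manifold.** Fix a sequence in $\mathbf M$ that is dense for the Hausdorff distance. Let $\hat{\mathcal M}$ be its first member that passes within $t^2$ of every point in the first part of the sample. Let $\pi$ be the nearest-point projection onto $\hat{\mathcal M}$.

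By the mass assumption and a union bound over a $t$-net, these sample points form a $2t$-net of $\mathcal M$ with high probability. On this event, Lemma A.1 shows that $\pi:\mathcal M\to\hat{\mathcal M}$ is a diffeomorphism whose differential has singular values $1+O(t^2)$. It also shows that $\pi x-x$ has length $O(t^2)$, and that its component in $T_x\mathcal M$ is $O(t^3)$.

**Step 2: Kernel estimates.** Let $k_r(\xi)$ be the average of
$$c_d\,r^{-d}\big(1-|\xi-x_i|^2/r^2\big)_+$$
over one of the remaining parts of the sample, where $c_d$ normalizes the kernel on $\mathbb R^d$. Suppose that $r$ is small and $t^2\ll r\le C\sqrt{p(x)}$. For $|v|\le2r$,
$$|\pi x-\exp_xv|^2=|v|^2+O(r^4+t^2r^2+t^4).$$
In this range, the Jacobian of $\exp_x$ is $1+O(r^2)$, and $\rho(\exp_xv)\le Cp(x)$ by (2.1). Expand $\rho$ to first order and use the symmetry of the kernel. Conditionally on $\hat{\mathcal M}$, this gives
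$$\frac{|\mathbb Ek_r(\pi x)-\rho(x)|}{p(x)}\le C\Big(\frac{r^2}{p(x)}+t^2+\frac{t^4}{r^2}\Big),\qquad\operatorname{Var}k_r(\pi x)\le\frac{Cp(x)}{nr^d}.\tag{3.2}$$

**Step 3: A pilot estimate.** Fix a small constant $\zeta$. Compute $\tilde p=k_{\zeta t}+\varsigma$ from the second part of the sample. By (3.2), its relative bias is at most $C\zeta^2+o(1)$. By Bernstein's inequality, a relative deviation of $\zeta/8$ at a fixed point has probability at most $2\exp(-c\zeta^{d+2}C_0\log n)$.

All functions involved have Lipschitz constants polynomial in $n$. A union bound over a net of polynomial size therefore shows that, with high probability,
$$|\tilde p(\pi x)/p(x)-1|\le\zeta/2\quad\text{for all }x\in\mathcal M.$$
Let $\mathcal G$ be the event on which this estimate and Step 1 both hold. If $\tilde p<\delta_n/2$ somewhere on $\hat{\mathcal M}$, the estimator returns $(0,0)$. This does not happen on $\mathcal G$.

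**Step 4: The final density estimate.** For $\xi\in\hat{\mathcal M}$, put $r(\xi)=(\tilde p(\xi)/n)^{1/(d+4)}$. Compute $k_{r(\xi)}(\xi)+\varsigma$ from the third part of the sample. Let $\hat p(\xi)$ be its projection onto the interval $[(1-\zeta)\tilde p(\xi),(1+\zeta)\tilde p(\xi)]$.

On $\mathcal G$, the interval at $\xi=\pi x$ contains $p(x)$. The projection therefore does not increase the error, and $|\hat p\circ\pi/p-1|\le2\zeta$. The bandwidth satisfies the conditions of Step 2, and
$$\frac{r^4}{p^2}\asymp\frac1{nr^dp}\asymp n^{-4/(d+4)}p^{-\nu_{\rm c}}.$$
Since $t^2\le n^{-2/(d+4)}$ for large $n$, and $p\le C$, we also have $t^2+t^4/r^2\le Cr^2/p$. Put $\beta=|\hat p\circ\pi/p-1|+t^2$. Conditioning on the first two parts of the sample, (3.2) gives
$$\mathbb E\big[\beta(x)^2\mathbf 1_{\mathcal G}\big]\le Cn^{-4/(d+4)}p(x)^{-\nu_{\rm c}}.\tag{3.3}$$

**Step 5: The eigenpair.** Let $(\hat\lambda,\hat g)$ be the $l$-th normalized eigenpair of $\Delta_{\hat p}$ on $\hat{\mathcal M}$. Set $\hat f=\hat g\circ\pi$ within distance $\tau/4$ of $\hat{\mathcal M}$, and cut it off so that it vanishes beyond distance $\tau/2$.

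On $\mathcal G$, pull this eigenvalue problem back to $\mathcal M$ by $\pi$. The result is a perturbation of the problem for $p$ as in Lemma 2.2, of pointwise size $C\beta$. For small $\zeta$, that lemma and (3.3) bound $\mathbb E[\ell_p^2\mathbf 1_{\mathcal G}]$ by the right side of (3.1).

It remains to treat $\mathcal G^c$. Whenever the output is nonzero, $\hat p$, $1/\hat p$ and the Lipschitz constant of $\hat p$ are bounded by powers of $n$. The min–max principle and interior gradient estimates on polynomially small balls give $\hat\lambda+\|\hat f\|_{W^{1,\infty}(\mathbb R^D)}\le n^A$, with $A$ depending only on $d$. Taking $A'\ge2A+2$ makes the contribution of $\mathcal G^c$ negligible. ∎

### 3.3. Proof of the Upper Bounds in Theorems 1.4 and 1.5

*Theorem 1.4.* If $N\ge C_0\log n$, then $\delta\ge\delta_n$. Proposition 3.2 with $\varsigma=0$ gives
$$\mathbb E\,\ell_\rho^2\le Cn^{-4/(d+4)}\delta^{-\nu_{\rm c}}=CN^{-4/(d+4)}.$$
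In the second regime, the estimator $(0,0)$ has bounded loss. Together with $\delta\,\mathfrak M_n^{H^1}\le C\,\mathfrak M_n$, this completes the proof. ∎

*Theorem 1.5(a).* Fix $0<\nu'<\min\{\nu,2\}$. Let $\rho\in\mathcal B_\kappa(\rho_0)$ and $p=\rho+\delta_n$. For small $\kappa$ and large $n$, Lemma 3.1 applies to both functions. The mass assumption of Proposition 3.2 follows from $\rho\asymp m_0+|y|^2$ near the zeros of $\rho_0$. Since $\delta_n^{\nu_{\rm c}}\ge n^{-4/(d+4)}$, estimate (3.1) and Lemma 3.1(b) give
$$\mathbb E\,\ell_p^2\le Cn^{-4/(d+4)}\big(1+\delta_n^{\nu'-\nu_{\rm c}}\big)\le C\big(n^{-4/(d+4)}+\delta_n^{\nu'}\big).$$

It remains to compare the eigenpairs of $p$ and $\rho$. Write $(\lambda',g)$ for the former. By Lemma 3.1(b),
$$E^2:=\int(\delta_n/p)^2e_p\le C\delta_n^{\nu'}.$$
Let $\phi=\chi(\rho/\delta_n)$ and $u=\phi g$. We have $p\le2\rho$ on the support of $\phi$, and $\delta_n/p\ge1/3$ wherever $\phi\ne1$. Hence (2.2) gives
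$$\|g-u\|_\rho+\big||u|_\rho^2-1\big|\le CE,\qquad\|\phi\varphi\|_p\le C\|\varphi\|_\rho\quad(\varphi\in\mathcal H_\rho).$$
For the same reasons,
$$|\mathcal D_\rho(u,\varphi)-\mathcal D_\rho(g,\phi\varphi)|=\Big|\int\rho^2\nabla\phi\cdot(g\nabla\varphi-\varphi\nabla g)\Big|\le CE\|\varphi\|_\rho.$$
Replacing $\rho$ by $p$ in $\mathcal D_\rho(g,\phi\varphi)-\lambda'(g,\phi\varphi)_\rho$ changes this expression by at most $CE\|\varphi\|_\rho$, and makes it zero.

By Lemma 3.1(a), we may therefore apply Lemma 2.1 to $(\lambda',u)$. It gives $\ell_\rho(\lambda',g)\le CE$. Since $\|\cdot\|_\rho\le\|\cdot\|_p$, we conclude that
$$\mathbb E\,\ell_\rho(\hat\lambda,\hat f)\le C\Big(n^{-2/(d+4)}+(\log n/n)^{\nu'/(d+2)}\Big).$$
Choose $\nu'>(d+2)\theta'$. If $\nu>\nu_{\rm c}$, choose $\nu'>\nu_{\rm c}$, which is possible because $\nu_{\rm c}<2$. ∎

## 4. A Lower Bound for Graph Laplacians

*Proof of Theorem 1.7.* Write $(\lambda,f)$ for the continuum eigenpair. Define the residuals and degrees
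$$\xi_i=\mathcal L_{\varepsilon,n}f(x_i)-\lambda f(x_i),\qquad d_i=\frac1{n\varepsilon^{d+2}}\sum_{j\ne i}\eta\Big(\frac{|x_i-x_j|}\varepsilon\Big).$$

**Step 1: Reduction to one vertex.** Let $(\lambda',\phi)$ be a normalized graph eigenpair, and put $G=\phi-f$. Then
$$\xi=-\mathcal L_{\varepsilon,n}G+\lambda G+(\lambda'-\lambda)\phi.$$
Applying Cauchy–Schwarz to the sum that defines $\mathcal L_{\varepsilon,n}G(x_i)$ gives
$$\frac1n\sum_i\frac{\xi_i^2}{1+d_i}\le C\,\mathcal E_{\varepsilon,n}^2.\tag{4.1}$$

Suppose that a set $U$ has $\rho_0$-mass $\mu\ge1/n$ and that
$$\mathbb P\big(\xi_1^2\ge\beta(1+d_1)\,\big|\,x_1=x\big)\ge c\quad\text{for all }x\in U.\tag{4.2}$$
The number of vertices in $U$ satisfying this inequality has mean at least $cn\mu$ and second moment at most $2(n\mu)^2$. The Paley–Zygmund inequality and (4.1) then yield
$$\mathbb E\,\mathcal E_{\varepsilon,n}\ge c\sqrt{\beta\mu}.\tag{4.3}$$

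**Step 2: Small bandwidths.** Let $U$ be a fixed ball away from the poles on which $|f|$ and $|\nabla f|$ are bounded below.

If $n\varepsilon^d\le1$, a vertex in $U$ is isolated with probability at least $c$. In that case $\xi_1=-\lambda f(x_1)$ and $d_1=0$. Thus (4.2) holds with $\beta=c$.

Suppose that $n\varepsilon^d\ge1$. Given $x_1\in U$, the variables $\eta(|x_1-x_j|/\varepsilon)(f(x_1)-f(x_j))$, $j\ge2$, are i.i.d. They are bounded by $C\varepsilon$ and have variance of order $\varepsilon^{d+2}$. Consequently,
$$\mathbb E[\xi_1^2\mid x_1]\ge\frac c{n\varepsilon^{d+2}},\qquad\mathbb E[\xi_1^4\mid x_1]\le C\,\mathbb E[\xi_1^2\mid x_1]^2,\qquad\mathbb E[d_1\mid x_1]\le C\varepsilon^{-2}.$$
The Paley–Zygmund and Markov inequalities give (4.2) with $\beta=c/(n\varepsilon^d)$.

In both cases, (4.3) gives $\mathbb E\,\mathcal E_{\varepsilon,n}\ge c\min\{1,(n\varepsilon^d)^{-1/2}\}$. This proves the theorem for $\varepsilon\le n^{-1/(2\nu+d)}$.

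**Step 3: Large bandwidths.** Suppose that $\varepsilon>n^{-1/(2\nu+d)}$. Since $\nu>1$, we have $n\varepsilon^{d+2}\to\infty$ uniformly in this range. Let $z$ be a pole, put $k=\frac{d+2}2-\nu$, and condition on $x_1=\exp_z(\varepsilon y)$.

By (2.10), as $\varepsilon\to0$ and $n\to\infty$, the quantity $\varepsilon^k\,\mathbb E[\xi_1\mid x_1]$ converges locally uniformly in $y\ne0$ to a nonzero multiple of
$$\Xi(y)=\frac2{\sigma_\eta}\int\eta(|y-y'|)\,|y'|^2\big(|y|^{-k}-|y'|^{-k}\big)\,dy'-k(d+2-k)|y|^{-k}.$$
Since $\int\eta(|y-y'|)|y'|^2dy'=d\sigma_\eta+|y|^2$, we have
$$\Xi(y)=(k-2)(k-d)|y|^{-k}+O(|y|^{2-k}+1)\quad\text{as }y\to0.$$
Here $0<k<d$, and $k\ne2$ by hypothesis. Thus $|\Xi|\ge1$ on some fixed annulus $U_0$.

Take $U=\exp_z(\varepsilon U_0)$, which has mass $\mu\asymp\varepsilon^{d+2}$. For $x_1\in U$, small $\varepsilon_0$ and large $n$,
$$\big|\mathbb E[\xi_1\mid x_1]\big|\ge c\varepsilon^{-k},\qquad\operatorname{Var}(\xi_1\mid x_1)\le\frac{C\varepsilon^{-2k}}{n\varepsilon^{d+2}},\qquad\mathbb E[d_1\mid x_1]\le C.$$
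The variance bound uses $2k<d+2$. By the Chebyshev and Markov inequalities, (4.2) holds with $\beta=c\varepsilon^{-2k}$. Finally, (4.3) gives
$$\mathbb E\,\mathcal E_{\varepsilon,n}\ge c\varepsilon^\nu\ge cn^{-\nu/(2\nu+d)}.\qquad∎$$

## Appendix A. Background on Manifolds of Positive Reach

For $\mathcal M\in\mathbf M$, the curvature is bounded and the injectivity radius is bounded below in terms of $\tau$. The following facts also hold, with constants depending only on $d$ and $\tau$ [7, 13].

- For $x,y\in\mathcal M$, we have $\operatorname{dist}(y-x,T_x\mathcal M)\le C|y-x|^2$ and $\angle(T_x\mathcal M,T_y\mathcal M)\le C|y-x|$.
- For $v\in T_x\mathcal M$, we have $|\exp_xv-x-v|\le C|v|^2$.
- At distance $s\le\tau/2$ from $\mathcal M$, the differential of the nearest-point projection differs by at most $Cs$ from the orthogonal projection onto the tangent plane at the nearest point.

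Estimates of the next kind are standard in manifold reconstruction; compare [1].

**Lemma A.1.** *Let $\mathcal M,\hat{\mathcal M}\in\mathbf M$, and let $t$ be small. Suppose that $X\subset\mathcal M$ is a $2t$-net whose points all lie within $t^2$ of $\hat{\mathcal M}$. Then the nearest-point projection $\pi$ onto $\hat{\mathcal M}$ restricts to a diffeomorphism $\mathcal M\to\hat{\mathcal M}$. Its differential has singular values $1+O(t^2)$, and for all $x\in\mathcal M$,*
$$|\pi x-x|\le Ct^2,\qquad\angle(T_x\mathcal M,T_{\pi x}\hat{\mathcal M})\le Ct.$$

*Proof.* First let $x\in X$. Let $a$ be the norm of the orthogonal projection from $T_x\mathcal M$ to $(T_{\pi x}\hat{\mathcal M})^\perp$. Given a unit vector $e\in T_x\mathcal M$, choose $y\in X$ within $2t$ of $\exp_x(8te)$. Then
$$y-x=8t(e+e')+O(t^2),\qquad e'\in T_x\mathcal M,\quad|e'|\le\tfrac12.$$
This chord is within $2t^2$ of $\pi y-\pi x$, and hence within $Ct^2$ of $T_{\pi x}\hat{\mathcal M}$. Thus $a\le a/2+Ct$, which gives $a\le Ct$.

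Every point of $\mathcal M$ has the form $x+v+O(t^2)$, with $x\in X$, $v\in T_x\mathcal M$ and $|v|\le2t$. Projecting $v$ onto $T_{\pi x}\hat{\mathcal M}$ and applying $\exp_{\pi x}$ gives a point of $\hat{\mathcal M}$ within $Ct^2$ of it. The angle bound extends to all of $\mathcal M$ because tangent planes vary in a Lipschitz way. The third fact above then gives the singular values.

Hence $\pi|_{\mathcal M}$ is a local diffeomorphism, and it is onto by compactness and connectedness. Suppose that two distinct points had the same image. Their chord would be normal to $\hat{\mathcal M}$ and have length $O(t^2)$, so it would also be nearly tangent to $\mathcal M$. This contradicts the angle bound. ∎
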